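# The Price of an Unknown Coalition in a Cooperative Pairwise-Independent Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob generate a key by public discussion in a pairwise-independent network (PIN) with $M$ honest but curious relays. When no two relays share a source and the relays do not collude, the private key capacity is known to equal the cut-set bound obtained by naming the curious relay in advance. We ask how far apart the two can be when any two terminals may share a source and the key must be hidden from each coalition in an arbitrary prescribed family. We show that a fraction $(1-o(1))(\ln M)/M$ of the cut-set bound is always achievable. We also construct networks and coalition families in which every protocol, however interactive, randomized or nonlinear, falls short of the bound by a factor $\Omega(M^{1/95})$. For binary linear protocols on noiseless sources, the worst-case loss is determined up to one logarithmic factor: it lies between $\Omega(M/\ln^2M)$ and $(1+o(1))M/\ln M$.

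## I. Introduction

In a PIN [1], [2], each pair of terminals observes a correlated source that is independent of the sources of all other pairs. The network is therefore a graph whose links are weighted by mutual information. The key capacity between two terminals is the value of a minimum cut. If a *known* set of helpers is compromised, the same formula holds after these helpers are deleted [2].

Xu, Ding and Dai [3] required a key that is private from each of $M$ relays at once, which amounts to not knowing which relay is compromised. Their converse uses $M$ enhanced models, each keeping the secrecy constraint of one relay only. Random binning attains the smallest of these bounds, so in their network it costs nothing to be ignorant of the adversary's identity.

Sources shared by two relays are left out of [3], on the ground that they do not add to the key rate. In general they do. Let Alice share a bit with each of relays 1 and 2, and Bob with each of relays 3 and 4. The capacity is zero, but it becomes one if the pairs $\{1,3\}$ and $\{2,4\}$ also share a bit. This leads to our question: *once such sources are restored and relays may collude, what fraction of the enhanced-model bound survives?*

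The closest earlier results concern secure network coding. For directed networks without a public channel, Cui, Ho and Kliewer [4] gave an example with cut-set bound $2$ and secrecy capacity at most $5/3$. Huang *et al.* [5] showed that finding the secrecy capacity is at least as hard as the multiple-unicast problem. Converses for directed networks do not carry over to a PIN, where links have no direction and discussion is free. Kato, Fujiwara and Tsurumaru [6] compare key relaying with secure network coding. For networks of pairwise keys, one secret symbol can be generated exactly when no wiretap set separates Alice from Bob [7], [8]. We know of no earlier result showing that the ratio of the cut-set bound to the private key capacity of a PIN is unbounded.

This paper shows that the worst-case ratio grows polynomially in $M$. For achievability, key bits are relayed through independent random subgraphs, and a percolation lemma shows that most of them escape any given coalition. For the converse, we find a two-hop network that loses a constant factor and prove that the loss multiplies when the network is substituted into itself. For linear protocols we show that the achievable fraction is optimal in the worst case, up to a factor $O(\ln M)$. For unrestricted protocols we do not determine the exponent, which lies between $1/95$ and $1$.

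## II. Pairwise Independent Network Model

Let $G=(V,E)$ be a graph whose vertices are Alice ($A$), Bob ($B$) and the relays. Write $E(v)$ for the set of links at $v$. The two ends of a link $e=uv$ observe $n$ i.i.d. repetitions of finite random variables $Y_{v,u}$ and $Y_{u,v}$, respectively. Different links are independent. The weight of $e$ is $c_e=I(Y_{u,v};Y_{v,u})$, in bits. We use the following definitions.

- The PIN is *noiseless* if $Y_{u,v}=Y_{v,u}$ is a string of $c_e$ uniform bits for every link.

- Each terminal has independent private randomness. The terminals speak over a public channel for finitely many rounds, in a fixed order. Each message is a finite-valued function of the speaker's observations, its randomness and the earlier messages. The transcript is $F$. Alice and Bob then compute keys $K_A,K_B\in\mathcal K$ from their own data and $F$.

- A *coalition family* $\mathcal Z$ is a nonempty family of sets of relays that includes every single relay. All relays follow the protocol. The source observations of the members of $Z$ are denoted by $Y_Z^n$.

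- A rate $R$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some protocol satisfies
$$\Pr(K_A\ne K_B)\le\epsilon,\qquad H(K_A)\ge\max\{nR,\log_2|\mathcal K|\}-n\epsilon,\tag{1}$$
$$I(K_A;Y_Z^n,F)\le n\epsilon\quad\text{for all }Z\in\mathcal Z.\tag{2}$$
The private key capacity $C_K$ is the supremum of the achievable rates.

- Let $\lambda(G-Z)$ be the minimum weight of a cut between Alice and Bob after $Z$ is deleted. This is the capacity when (2) is imposed for $Z$ alone [2]. Hence $C_K$ is at most the *cut-set bound*
$$\Lambda=\min_{Z\in\mathcal Z}\lambda(G-Z).$$

- The *price of an unknown coalition*, $\Gamma(M)$, is the supremum of $\Lambda/C_K$ over all PINs with at most $M$ relays and all coalition families with $\Lambda>0$.

In this notation, the capacity theorem of [3] states that $C_K=\Lambda$ for the network considered there.

## III. Private Key Capacity and the Cut-Set Bound

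**Theorem 1.**

(a) *For every $\epsilon>0$ and all sufficiently large $M$, every PIN with at most $M$ relays and every coalition family satisfy*
$$C_K\ge(1-\epsilon)\frac{\ln M}{M}\,\Lambda .$$
*In a noiseless PIN this rate is achieved with perfect secrecy by a noninteractive binary linear protocol.*

(b) *For every $d\ge1$ there is a noiseless series-parallel PIN with unit weights and at most $2^{95d+1}$ relays, and a coalition family, such that $\Lambda>0$ and*
$$C_K\le 2^{-d}\Lambda .$$

*Consequently, for large $M$,*
$$\tfrac13M^{1/95}\le\Gamma(M)\le(1+o(1))\frac{M}{\ln M}.$$

*Proof.* Parts (a) and (b) are proved in the next two subsections. The last statement follows from them with $d=\lfloor(\log_2M-1)/95\rfloor$. ∎

### A. Proof of Achievability

Classical sampling theorems keep a whole graph connected when *every* cut has logarithmic expected size [9]. Here we control only the cuts between Alice and Bob, so we need a two-terminal statement.

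**Lemma 2.** *Fix $\delta>0$. Consider a graph on at most $m$ vertices with weights $w_e\ge0$, in which every cut between $A$ and $B$ has weight at least $\lambda=(1+\delta)m/\ln m$. Keep each edge independently with probability $1-e^{-w_e}$. Then $A$ and $B$ remain connected with probability $1-o(1)$ as $m\to\infty$, uniformly over the graph and the weights.*

*Proof.* Choose an acyclic flow $f\le w$ of value $\lambda$ from $A$ to $B$. Lowering the weights only makes connection less likely, so assume $w=f$. Direct the edges along the flow and discard the vertices that carry none. For $v\neq B$, let $d_v$ be the flow leaving $v$. The walk from $A$ that leaves $v$ along $e$ with probability $f_e/d_v$ ends at $B$, and it visits $v$ with probability $d_v/\lambda$.

Generate the random subgraph as follows. Independently for each $v\ne B$, draw an infinite i.i.d. list of outgoing edges with law $f_e/d_v$, and an independent Poisson variable $\Pi_v$ of mean $d_v$. Keep the edges that appear among the first $\Pi_v$ entries. By Poisson splitting, this gives the required distribution.

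Fix $\gamma$ with $1/(2+2\delta)<\gamma<1/2$, and let $k=\lceil m^\gamma\rceil$. Run $k$ walks from $A$, one after another, each leaving a vertex by the first unread entry of its list. These walks are i.i.d. and independent of $(\Pi_v)$. Let $J_v$ be the number of walks that visit $v$. Call $v$ *heavy* if $d_v\ge20\ln m$, and *light* otherwise. We bound three bad events.

*i) Some heavy vertex has $J_v>\Pi_v$.* The variable $J_v$ is binomial with mean $kd_v/\lambda$, which is at most $d_v/12$ for large $m$. Chernoff bounds give
$$\Pr(J_v\ge d_v/2)\le2^{-d_v/2},\qquad \Pr(\Pi_v\le d_v/2)\le e^{-d_v/8}.$$
The sum over the heavy vertices is $o(1)$.

*ii) Two walks share a light vertex.* This has probability at most
$$k^2m\,(20\ln m/\lambda)^2=O(m^{2\gamma-1}\ln^4m)=o(1).$$

*iii) No two walks share a light vertex, and every walk visits a light vertex with $\Pi_v=0$.* Let $p_i$ be the product of $1-e^{-d_v}$ over the light vertices of walk $i$. By conditioning on the walks, this event has probability at most
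$$\mathbb E\prod_i(1-p_i)=(1-\mathbb Ep_1)^k.$$
The inequality $-\ln x\le(1-x)/\sqrt x$ on $(0,1)$ gives $\ln x\,\ln(1-x)\le\sqrt{x(1-x)}\le1/2$. Taking $x=e^{-d_v}$, we obtain
$$\mathbb E[-\ln p_1]=\sum_{v\text{ light}}\frac{d_v}{\lambda}\ln\frac1{1-e^{-d_v}}\le\frac m{2\lambda}=\frac{\ln m}{2+2\delta}.$$
By Jensen's inequality, $\mathbb Ep_1\ge m^{-1/(2+2\delta)}$. Thus $k\,\mathbb Ep_1\to\infty$, and the event has probability $o(1)$.

If none of the three events occurs, some walk uses only kept edges. ∎

Assume $\Lambda>0$ and discard links of weight zero. Fix a small $\delta>0$, and put
$$m=M+2,\qquad \rho=\frac{\Lambda\ln m}{(1+\delta)m},\qquad \ell=\lfloor(1-2\delta)\rho n\rfloor .$$
Draw independent subgraphs $\mathcal G_1,\dots,\mathcal G_\ell$ of $G$. In each, keep link $e$ independently with probability $1-e^{-c_e/\rho}\le c_e/\rho$. Apply Lemma 2 to $G-Z$ with weights $c_e/\rho$. For $M$ large in terms of $\delta$, each $\mathcal G_i-Z$ connects Alice and Bob with probability at least $1-\delta/2$.

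By the law of large numbers, for large $n$ we can fix the subgraphs so that:

- each link $e$ lies in at most $(1-\delta)nc_e$ of them;
- for each $Z\in\mathcal Z$, the set $I_Z$ of indices $i$ for which $\mathcal G_i-Z$ connects Alice and Bob has size at least $(1-\delta)\ell$.

Next fix a binary matrix $\mathsf B$, with $\lfloor(1-2\delta)\ell\rfloor$ rows and $\ell$ columns, whose restriction to the columns in $I_Z$ has full row rank for every $Z$. Such a matrix exists for large $n$, since a uniformly random one fails for a given $Z$ with probability at most $2^{-\delta\ell}$.

---

**Algorithm 1: Key generation over random subgraphs**

*Step 1: Key agreement.*

- The two ends of each link $e$ agree on a pairwise key of $\lfloor(1-\delta)nc_e\rfloor$ bits. A separate bit $W_{e,i}$ is assigned to each $\mathcal G_i$ that contains $e$.
- For each $i$, every relay announces the parity of its bits $W_{e,i}$. Alice keeps her own parity $a_i$ secret.

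*Step 2: Key distillation.*

- The key is $\mathsf Ba$, where $a=(a_1,\dots,a_\ell)^T$.

---

The parity step is a form of the one-bit flow protocol of [7], [8]. The distillation step is a linear form of the random binning in [3].

**Decoding.** Suppose first that the pairwise keys are uniform and error free. Each bit $W_{e,i}$ enters the parities of exactly two terminals, so the parities with index $i$ sum to zero. Bob therefore recovers $a_i$ from his own parity and the announcements.

**Analysis of the secrecy constraints.** Let $i\in I_Z$, and flip the bits $W_{e,i}$ along a path from Alice to Bob in $\mathcal G_i-Z$. This flips $a_i$. It changes no other coordinate of $a$, no announcement and no observation of $Z$. Given $(Y_Z^n,F)$, the law of $a$ is thus invariant under the addition of any vector supported on $I_Z$. By the choice of $\mathsf B$, the key is uniform and independent of $(Y_Z^n,F)$. This settles the noiseless case.

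For general sources, two-terminal key agreement achieves every rate below $c_e$ with strong secrecy [10]. That is, the two keys on a link and their public messages are within variational distance $o(1)$ of a common uniform key that is independent of those messages. The links are independent, and the flips above involve only links not incident to $Z$. Hence the error probability is $o(1)$, and $(K_A,Y_Z^n,F)$ is within distance $o(1)$ of a law under which the key is uniform and independent of the rest. Since $\log_2|\mathcal K|=O(n)$, conditions (1) and (2) follow.

**Analysis of the key rate.** The rate tends to $(1-2\delta)^2\rho$. Taking $\delta$ small proves Theorem 1(a).

### B. Proof of Converse

The only property of public discussion that we use is that it preserves a product structure. Let $G$ be a multigraph with terminals $s,t$. A *field* on $G$ is a collection of finite random variables $(X_e)_{e\in E},U,U',Q$ whose conditional law factors as
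$$P(x,u,u'\mid q)=\psi_s(x_{E(s)},u,q)\,\psi_t(x_{E(t)},u',q)\prod_{v\ne s,t}\psi_v(x_{E(v)},q),\tag{3}$$
with nonnegative factors. Eventually $X_e$ will be a link source, $U$ and $U'$ the two keys, and $Q$ the transcript.

For a set $T\subseteq E$ of *hidden* edges, put
$$g(T)=I(U;U'\mid X_{E\setminus T},Q).$$
We will construct a random hidden set, independent of the field, that always contains many edge-disjoint $s$–$t$ paths but on average has small $g(T)$.

#### 1) A two-hop network

Let $N=1640^4$. The multigraph $G_*=(V_*,E_*)$ consists of $s$, $t$ and $N$ further vertices, called *hubs*. Each hub has $N$ parallel *left* edges to $s$ and $41N+1$ parallel *right* edges to $t$.

The hidden paths will be spread over many hubs or concentrated on a few, at one of five scales. Each scale draws on its own part of a common entropy budget, as in priority encoding [11]. It is essential that the next lemma charges an edge only for the information it shares with the other edges. Discarding the private part in this way corresponds to tightening a polymatroid [12].

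**Lemma 3.** *There is a distribution $\mu_*$ on subsets of $E_*$, each containing $N$ edge-disjoint $s$–$t$ paths, with the following property. Every field on $G_*$ with*
$$I(X_e;X_{E_*\setminus\{e\}}\mid Q)\le\beta\quad\text{for all }e\in E_*\tag{4}$$
*satisfies $\mathbb E_{T\sim\mu_*}\,g(T)\le N\beta/4$.*

*Proof.* For $i=0,\dots,4$, let $j_i=1640^i$ and $D_{i+1}=41j_i$, and let $D_0=0$. Then
$$D_i\le j_i/40,\qquad D_i+40j_i\le D_{i+1},\qquad D_5=41N .$$

**The hidden set.** Order the right edges of each hub uniformly at random, independently across hubs. Let $S_D$ consist of the first $D$ right edges of *every* hub. Independently, choose a uniform level $i\in\{0,\dots,4\}$ and then a uniform set of $N/j_i$ *active* hubs. Write $j=j_i$, $D=D_i$ and $D'=D_{i+1}$. Define:

- $L$, consisting of $j$ left edges of each active hub, chosen by a fixed rule;
- $R_0$, consisting of the first $D$ right edges of each active hub;
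- $R_a$ for $1\le a\le40$, consisting of the right edges of each active hub in positions $D+(a-1)j+1,\dots,D+aj$.

Thus $|L|=|R_1|=\dots=|R_{40}|=N$ and $|R_0|\le N/40$. Let $\mu_*$ be the law of
$$T=L\cup S_D\cup R_1 .$$
The edges of $L\cup R_1$ form $N$ edge-disjoint paths.

**An entropy budget.** For disjoint edge sets $J$ and $S$, write
$$h(J\,\|\,S)=H(X_J\mid X_{E_*\setminus(J\cup S)},Q).$$
This is nondecreasing in $S$. If $J$ is partitioned into sets $J_a$, the chain rule gives
$$\sum_a h(J_a\|S)\le h(J\|S)\le\sum_a h\big(J_a\,\|\,S\cup(J\setminus J_a)\big).\tag{5}$$
The chain rule and (4) also give, for disjoint $J,J',J''$,
$$I(X_J;X_{J'}\mid X_{J''},Q)\le|J|\beta.\tag{6}$$

Let $e^*$ be the last right edge of a uniformly chosen hub, and set
$$\phi(z)=\mathbb E\,h(e^*\|S_z),\qquad 0\le z\le41N.$$
By (4),
$$\phi(D_5)-\phi(D_0)\le\beta.\tag{7}$$
Since the orders are uniform, $\phi(z)$ is unchanged if "last" is replaced by any fixed position greater than $z$.

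**The bound at one level.** Condition on $i$. Inactive hubs have no hidden left edge. Hence, given $(X_{E_*\setminus T},Q)$, the factorization (3) yields the Markov chain
$$U-X_L-X_{R_0\cup R_1}-U'.$$
By data processing, and then by (6) with $J=R_0$,
$$\begin{aligned}g(T)&\le I(X_L;X_{R_0\cup R_1}\mid X_{E_*\setminus T},Q)\\&\le h(R_1\|L\cup S_D)-h(R_1\|S_D)+N\beta/40.\end{aligned}\tag{8}$$
All hubs are equally likely to be active, so the first inequality of (5) gives
$$\mathbb E\,h(R_1\|S_D)\ge N\phi(D).\tag{9}$$

Put $R=R_1\cup\dots\cup R_{40}$, a subset of $S_{D'}$. Given $L$ and $S_D$, the sets $R_1,\dots,R_{40}$ have the same distribution. Therefore
$$\begin{aligned}40\,\mathbb E\,h(R_1\|L\cup S_D)&\overset{(a)}\le\mathbb E\,h(R\|L\cup S_D)\\&\overset{(b)}\le N\beta+\mathbb E\,h(R\|S_D)\\&\overset{(c)}\le N\beta+\mathbb E\sum_{e\in R}h\big(e\,\|\,S_{D'}\setminus\{e\}\big)\\&\overset{(d)}\le N\beta+40N\phi(D').\end{aligned}\tag{10}$$
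Here (a) is the first inequality of (5), (b) is (6) with $J=L$, and (c) follows from the second inequality of (5) and monotonicity. For (d), enlarge $S_{D'}\setminus\{e\}$ by the last right edge at the hub of $e$, and then exchange the positions of these two edges in the random order.

Combining (8), (9) and (10),
$$\mathbb E[g(T)\mid i]\le N\big(\phi(D_{i+1})-\phi(D_i)\big)+N\beta/20 .$$
The average over the five levels telescopes. By (7), it is at most $N\beta/5+N\beta/20=N\beta/4$. ∎

#### 2) Amplification of the loss

Amplifying a gap by a graph product is a familiar idea; see [13] for network coding. The difficulty here is that interactive discussion couples the inner copies, so a copy cannot simply be treated as a link of smaller capacity. We therefore replace each edge by *two* copies placed back to back. The variable in the middle may have large entropy, but it shares little information with the outside, which is all that (4) requires.

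Let $G_0$ be a single edge $st$. To obtain $G_{d+1}$ from $G_*$, replace each edge $e=uv$ by two copies of $G_d$. Identify the terminal $s$ of the first copy with $u$ and that of the second copy with $v$. Identify the two terminals $t$ with each other, forming a new vertex $z_e$.

**Lemma 4.** *For every $d\ge0$ there is a distribution $\mu_d$ on edge sets of $G_d$, each containing $N^d$ edge-disjoint $s$–$t$ paths, with the following property. For every $b\ge0$, every field on $G_d$ with $H(X_f\mid Q)\le b$ for all edges $f$ satisfies*
$$\mathbb E_{T\sim\mu_d}\,g(T)\le(N/2)^d\,b .$$

*Proof.* For $d=0$, hide the only edge $f$. Given $Q$, the sequence $U-X_f-U'$ is a Markov chain, so $g(T)\le b$. Now assume the lemma for $d$.

**The hidden set.** Draw $T_*\sim\mu_*$ and, for each $e\in E_*$, a set $T_e\sim\mu_d$, all independently. Let $O_e$ consist of the edges, in both copies that replace $e$, which correspond to edges of $G_d$ outside $T_e$. Let $J_e$ consist of the edges of the first copy that are incident to $z_e$. Put $O=\bigcup_eO_e$, and let $\mu_{d+1}$ be the law of
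$$T=E(G_{d+1})\setminus\Big(O\cup\bigcup_{e\notin T_*}J_e\Big).$$
For each $e\in T_*$, the two copies contain $N^d$ edge-disjoint hidden paths between the ends of $e$. So $T$ contains $N^{d+1}$ edge-disjoint $s$–$t$ paths.

**An outer field.** Given a field on $G_{d+1}$ with $H(X_f\mid Q)\le b$ for all $f$, put
$$X^*_e=X_{J_e},\qquad Q^*=\big(Q,(T_e)_{e\in E_*},X_O\big).$$
We claim that $\big((X_e^*),U,U',Q^*\big)$ is a field on $G_*$.

The sets $T_e$ are independent of the original field. Conditioning on $X_O$ multiplies (3) by single-edge indicators and a normalizing constant, all of which can be absorbed in the vertex factors. Now group the vertices into classes indexed by $V_*$. For $e=uv$, put the vertices of the first copy other than $z_e$ in the class of $u$, and all vertices of the second copy in the class of $v$. The edges between different classes are exactly those in the sets $J_e$. Multiplying the factors within each class and summing out its internal edges proves the claim.

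**An inner field.** Fix $e$, and let $\tilde U$ be the tuple of all edge variables outside the two copies that replace $e$. For an edge $f$ of $G_d$, let $\tilde X_f$ be the pair of variables on its two copies. Then $\big((\tilde X_f),\tilde U,X_e^*,Q\big)$ is a field on $G_d$, with the following factors.

- At a nonterminal vertex, use the product of the factors of its two copies.
- At $t$, use the factor of $z_e$ times the indicator that defines $X_e^*$.
- At $s$, use the product of all remaining factors, including those of the two ends of $e$, with $U$ and $U'$ summed out.

This field has $H(\tilde X_f\mid Q)\le2b$. For fixed sets $(T_{e'})$, the variables $X^*_{e'}$ and $X_{O_{e'}}$ with $e'\ne e$ are functions of $\tilde U$. The chain rule and the induction hypothesis therefore give
$$I(X^*_e;X^*_{E_*\setminus\{e\}}\mid Q^*)\le\mathbb E_{T_e}\,I(X^*_e;\tilde U\mid X_{O_e},Q)\le2b\,(N/2)^d .$$

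**Combining the two fields.** The outer field satisfies (4) with $\beta=2b(N/2)^d$. By Lemma 3,
$$\mathbb E\,g(T)=\mathbb E_{T_*}I(U;U'\mid X^*_{E_*\setminus T_*},Q^*)\le\frac N4\cdot2b\,(N/2)^d=(N/2)^{d+1}b.\qquad∎$$

#### 3) The bound on the key rate

Fix $d\ge1$. Take $s$ and $t$ to be Alice and Bob, and subdivide every edge of $G_d$ by a new relay. All other vertices are also relays. Each link of this simple series-parallel graph carries one uniform bit per source symbol.

Since $2|E_*|\le86N^2<2^{95}$, the connected multigraph $G_d$ has $(2|E_*|)^d\le2^{95d}$ edges. The PIN therefore has at most $2^{95d+1}$ relays.

For $T$ in the support of $\mu_d$, let $Z_T$ be the set of relays that subdivide edges outside $T$. Let $\mathcal Z$ consist of these sets and all single relays. Deleting $Z_T$ leaves $N^d$ edge-disjoint paths. Deleting one relay leaves intact the branch through some outermost hub, and this branch also contains $N^d$ edge-disjoint paths. Hence $\Lambda\ge N^d$.

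Consider any protocol. For a fixed transcript, the event that $F$ equals it is an intersection of one event for each terminal, and each of these depends only on that terminal's observations and private randomness. Averaging over the private randomness shows that the link sources form a field with $(U,U',Q)=(K_A,K_B,F)$.

Merge each subdividing relay with one of its neighbors and sum out the link between them. This gives a field on $G_d$ with $b=n$, in which $Z_T$ observes $X_{E\setminus T}$. By (1), (2) and Fano's inequality,
$$\begin{aligned}H(K_A)&\le I(K_A;X_{E\setminus T},F)+g(T)+H(K_A\mid K_B)\\&\le n\epsilon+g(T)+1+\epsilon\big(H(K_A)+n\epsilon\big).\end{aligned}$$
Average over $T\sim\mu_d$, apply Lemma 4, and divide by $n$. Letting $n\to\infty$ and then $\epsilon\to0$ gives
$$C_K\le(N/2)^d\le2^{-d}\Lambda.$$
This proves Theorem 1(b).

*Remark 1.* The loss is bounded when $\mathcal Z$ consists of *all* sets of at most $\tau$ relays, for a fixed $\tau$. Limit the flow through each relay to $\theta=\Lambda/(\tau+1)$, as in multiroute flows [14]. Every separator made of relays and links then has capacity at least $\Lambda$: either it contains $\tau+1$ relays, or its links contain a cut of some $G-Z$. So key bits can be relayed along paths at total rate $\Lambda$, of which a coalition sees at most $\tau\theta$. Key distillation gives $C_K\ge\Lambda/(\tau+1)$. In particular, non-colluding relays lose at most a factor of two.

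## IV. Key Generation with Linear Discussion

We now show that no linear protocol improves on the guarantee of Algorithm 1 by more than a logarithmic factor.

### A. Model

Consider a noiseless PIN. A protocol is *linear* if the private randomness consists of uniform bits, and every message and both keys are $\mathbb F_2$-linear functions of the terminal's observations, its randomness and the earlier messages. Any finite number of rounds is allowed. Let $C_K^{\rm lin}$ be the supremum of the rates achievable in this way. Let $\Gamma_{\rm lin}(M)$ be the supremum of $\Lambda/C_K^{\rm lin}$ over noiseless PINs with at most $M$ relays and coalition families with $\Lambda>0$.

### B. The Worst-Case Loss

**Theorem 5.** *For every $r\ge1$ there is a noiseless PIN with unit weights and $2^r(6r^2+1)$ relays, and a coalition family, such that $\Lambda\ge2^r-1$ and $C_K^{\rm lin}\le10$. Consequently,*
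$$\Omega\Big(\frac M{\ln^2M}\Big)\le\Gamma_{\rm lin}(M)\le(1+o(1))\frac M{\ln M}.$$

The proof rests on a lemma about intersections of random subspaces. The choice of $W$ in it follows the idea of the Harder–Narasimhan filtration [15].

**Lemma 6.** *Let $V_{\sigma,x}$, for $1\le\sigma\le2r$ and $x\in\mathbb F_2^r$, be subspaces of dimension at most $\Delta$ in a finite vector space. There is a subspace $W$ with $\dim W\le4\Delta$ such that, for independent uniform $x_1,\dots,x_{2r}$,*
$$\mathbb E\dim\Big(\big(W+\textstyle\bigcap_\sigma V_{\sigma,x_\sigma}\big)\big/W\Big)\le2^{-r}\Delta .$$

*Proof.* Choose $W$ to maximize
$$\operatorname{avg}_{\sigma,x}\dim(V_{\sigma,x}\cap W)-\tfrac14\dim W.$$
Comparison with the zero subspace gives $\dim W\le4\Delta$. Comparison with any subspace $S\supseteq W$ gives
$$\operatorname{avg}_{\sigma,x}\big[\dim(V_{\sigma,x}\cap S)-\dim(V_{\sigma,x}\cap W)\big]\le\tfrac14\dim(S/W).\tag{11}$$

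Visit the indices in an independent uniformly random order $\sigma_1,\sigma_2,\dots$. Let $S_0$ be the whole space, and put
$$S_j=W+\big(V_{\sigma_j,x_{\sigma_j}}\cap S_{j-1}\big).$$
Then $\dim(S_j/W)$ equals the bracket in (11) with $S=S_{j-1}$ and $(\sigma,x)=(\sigma_j,x_{\sigma_j})$. In particular, $\dim(S_1/W)\le\Delta$.

Let $2\le j\le r+1$. Given the earlier steps, $\sigma_j$ is uniform on at least half of the indices, and $x_{\sigma_j}$ is uniform. The brackets in (11) are nonnegative, so
$$\mathbb E\dim(S_j/W)\le\tfrac12\,\mathbb E\dim(S_{j-1}/W).$$
The lemma follows because $S_{r+1}$ contains both $W$ and the intersection. ∎

*Proof of Theorem 5.* **The network.** Let $k=2^r$ and $L=2r^2$. Let $\mathbf e_1,\dots,\mathbf e_L$ run cyclically through the standard basis of $\mathbb F_2^r$. There are two kinds of relays:

- *junctions* $(i,x)$, for $0\le i\le L$ and $x\in\mathbb F_2^r$;
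- *switches* $(i,x,a)$, for $1\le i\le L$, $x\in\mathbb F_2^r$ and $a\in\{0,1\}$, each linked to $(i-1,x)$ and $(i,x+a\mathbf e_i)$.

Alice is linked to every $(0,x)$ and Bob to every $(L,x)$. There are $k(3L+1)$ relays.

For $b\in\{0,1\}^L$, let $Z_b$ be the set of switches $(i,x,a)$ with $a\ne b_i$. Then $G-Z_b$ consists of $k$ internally disjoint paths $P_x$ from Alice to Bob, where $P_x$ passes through $(0,x)$. Let $\mathcal Z$ consist of the sets $Z_b$ and all single relays. Then $\Lambda\ge k-1$.

**The form of a linear protocol.** The following reduction is a version of the normal form in [8]. A nonzero linear function of uniform bits is nonzero with probability at least $1/2$. So for $\epsilon<1/2$ we have $K_A=K_B$ identically.

Subtract from each message its dependence on the earlier messages. This shows that $F$ is linearly equivalent to a tuple $(F_v)$, where $F_v$ is a linear function of the data of $v$ alone. The identity $K_A+K_B=0$ then takes the form $\sum_v\chi_v=0$, where $\chi_v\in\mathcal K$ is linear in the data of $v$. For a relay $v$, the term $\chi_v$ is a linear function of $F$. The sum $K_A+\chi_A$ is also a linear function of $F$.

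In this identity, set all the link sources and private random strings to zero except one. It follows that no $\chi_v$ depends on private randomness, and that both ends of a link $e$ apply the same linear map $y_e:\mathbb F_2^n\to\mathcal K$ to its source $X_e$. Thus
$$\chi_v=\sum_{e\in E(v)}y_e(X_e).$$

**What a coalition does not know.** Let $\xi$ be the difference of two realizations of the sources and private randomness that give the same $(Y^n_{Z_b},F)$. Then $\xi_e=0$ on every link outside the paths $P_x$. Moreover, $\chi_v(\xi)=0$ at every relay, and $K_A(\xi)=\chi_A(\xi)$.

It follows that $y_e(\xi_e)$ is constant along each path, and that $K_A(\xi)$ is the sum of these $k$ constants. Hence
$$H(K_A\mid Y^n_{Z_b},F)\le\dim\sum_x\ \bigcap_{e\in P_x}\operatorname{im}y_e.\tag{12}$$

**A random coalition.** The junction $(\sigma r,x)$ has two links to switches of layer $\sigma r$. Let $V_{\sigma,x}$ be the sum of the images of their two maps, so that $\Delta=2n$. Choose $b$ uniformly. For each fixed starting point $x$, the positions of $P_x$ in layers $r,2r,\dots,2r^2$ are independent and uniform.

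Apply Lemma 6 to all $k$ paths, with the same $W$. The expectation of the right side of (12) is at most
$$4\Delta+k\,2^{-r}\Delta=10n .$$
With (2), this gives $H(K_A)\le10n+n\epsilon$, so $C_K^{\rm lin}\le10$.

For the lower bound on $\Gamma_{\rm lin}(M)$, take the largest $r$ with $2^r(6r^2+1)\le M$. The upper bound is Theorem 1(a). ∎

*Remark 2.* Suppose that the adversary instead learns the sources on one of a prescribed family of sets of *links*, as in [6], [8]. Then the worst-case loss of linear protocols is exactly $\Theta(M/\ln M)$. The proof of Theorem 1(a) applies without change.

For the converse, take $2r$ layers, each made of $k=2^r$ disjoint unit links. Join the exits of each layer to the entries of the next by a complete bipartite graph. Join Alice to the entries of the first layer and Bob to the exits of the last. The adversary sees all links between consecutive layers, except one perfect matching of its choice in each bipartite graph. Here $M=4rk$ and $\Lambda=k$. For uniform matchings and a uniform starting point, the positions of a surviving path in the $2r$ layers are independent and uniform. Hence (12) and Lemma 6, with $\Delta=n$, bound the linear key rate by $5$.

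## V. Conclusion

The enhanced-model bound is exact for a single layer of non-colluding relays with no sources between them. With sources between relays and a general coalition family, it can exceed the private key capacity by a polynomial factor, even on series-parallel networks and with unlimited discussion. Relaying over random subgraphs always retains a fraction $(1-o(1))(\ln M)/M$ of the bound. For binary linear protocols on noiseless sources, this guarantee is the best possible up to one logarithmic factor.

Two questions remain open. The first is whether $\Gamma(M)=M^{1-o(1)}$ for unrestricted protocols; we have not optimized the exponent $1/95$. The second is whether the loss grows with $\tau$ when any $\tau$ relays may collude, since the coalition families constructed here are not of that form.
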